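\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\grd}{\gamma_{\rm gr}}
\newcommand{\grz}{\gamma_{\rm gr}^{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{cor}[thm]{Corollary}

\journal{}

\begin{document}

\begin{frontmatter}

\title{The zero forcing number of Kneser graphs and the asymptotic value of their Grundy domination number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sequence of vertices is \emph{legal} if each of them dominates a vertex that no earlier one dominates. The \emph{Grundy domination number} is the maximum length of such a sequence, and a variant of it determines the zero forcing number. We study both parameters on the Kneser graph $K_{n,r}$, where they were unknown for $2r<n<3r$. We prove that the zero forcing number is $\binom nr-\binom{2r}r$ for all $r\ge3$ and $n\ge 2r+1$. This closes the range left open by Bre\v{s}ar, Kos and Torres, and confirms a suggestion of Abiad, Simoens and Zeijlemaker. We also determine the Grundy domination number asymptotically as $r\to\infty$, uniformly in $n$. For $s=n-2r=o(\sqrt r)$, it equals $\binom{n-1}{r-1}+(1-2^{-s}+o(1))\binom{2r}r$, and $\sqrt r$ is the scale at which this formula breaks down. In particular, a longest legal sequence of an odd graph contains asymptotically three quarters of the vertices.
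\end{abstract}

\end{frontmatter}

\section{Introduction}

A simple way of covering a hypergraph is to add hyperedges one at a time, accepting a hyperedge only if it covers something new. Suppose that the hyperedges are the closed neighborhoods of a graph $G=(V,E)$. The largest possible number of steps is then the \emph{Grundy domination number} of $G$ \cite{BGMRR}. With open neighborhoods, one gets the \emph{Grundy total domination number} \cite{BHR}. Camp\^elo and Sever\'in \cite{CS} unified the two in a parameter $\grd(G;C)$, where the vertices of a set $C\subseteq V$ use closed neighborhoods and the others use open ones.

How much longer than a maximum independent set can such a sequence be? Kneser graphs are a natural test case. The vertices of $K_{n,r}$ are the $r$-subsets of $[n]\doteq\{1,\ldots,n\}$, and disjoint sets are adjacent. For $n\ge 2r$, the independence number is $\binom{n-1}{r-1}$ by the Erd\H{o}s--Ko--Rado theorem \cite{EKR}. For example, the Petersen graph $K_{5,2}$ has independence number 4, but the sequence $(35,45,12,15,25)$ is accepted when $C=V$. Indeed, $12$ is the first vertex to dominate $34$, and each of the other four is the first to dominate itself.

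Bre\v{s}ar, Kos and Torres \cite{BKT} proved that $\grd(K_{n,r};\emptyset)=\binom{2r}r$, and that $\grd(K_{n,r};V)=\binom{n-1}{r-1}$ if $n$ is large in terms of $r$. The heuristics of \cite{CS} found longer sequences in all the tested cases with $n<3r$, that is, when the graph is triangle-free. For instance, they reached 296 in $K_{11,5}$, whose independence number is 210. They found no improvement for $n\ge3r$, and it is conjectured in \cite{CS} that there is none. To our knowledge, not even an asymptotic formula covering the range $2r<n<3r$ has been proposed.

The same range is open for the \emph{zero forcing number} $Z(G)$, which was introduced in \cite{AIM} to bound the nullity of matrices described by $G$ and is dual to a variant of Grundy domination \cite{BBG}. The formula
\begin{equation}\label{eq:Z}
Z(K_{n,r})=\binom nr-\binom{2r}r
\end{equation}
is proved in \cite{BKT} for $r\ge2$ and $n\ge3r+1$, with only bounds for smaller $n$. Abiad, Simoens and Zeijlemaker \cite{ASZ} treated $n=3r$ and extended the formula to generalized Kneser graphs. On the basis of computer searches, they suggested that it may hold down to $n=2r+1$ when $r\ge3$.

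In this work, we prove \eqref{eq:Z} for all $r\ge3$ and $n\ge2r+1$, together with its version for generalized Kneser graphs. We then show that, if $r\to\infty$ and $1\le s=n-2r=o(\sqrt r)$,
\begin{equation}\label{eq:G}
\grd(K_{n,r};V)=\binom{n-1}{r-1}+\bigl(1-2^{-s}+o(1)\bigr)\binom{2r}r .
\end{equation}
For $\sqrt r\ll s<r$, the coefficient of $\binom{2r}r$ is instead $\exp(-\Theta(s^2/r))$. Formula \eqref{eq:G} yields the asymptotic value of $\grd(K_{n,r};V)$ for every $n>2r$.

In Section \ref{sec:pairs}, we translate legal sequences into sequences of pairs of sets. In Section \ref{sec:zf}, we prove \eqref{eq:Z} (Theorem \ref{thm:zf}) by lifting a configuration on seven points. In Section \ref{sec:lower}, we construct long legal sequences. In Section \ref{sec:upper}, we give the matching upper bounds and obtain the asymptotic results (Theorems \ref{thm:main} and \ref{thm:decay}). Section \ref{sec:concl} lists what remains open.

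\subsection{Definitions and notation}

Let $G=(V,E)$ be a graph without isolated vertices and let $C\subseteq V$. As in \cite{CS}, put $N\langle v\rangle\doteq N[v]$ if $v\in C$ and $N\langle v\rangle\doteq N(v)$ otherwise. A sequence $(v_1,\ldots,v_m)$ is \emph{legal} for $G;C$ if $N\langle v_j\rangle\setminus\bigcup_{i<j}N\langle v_i\rangle$ is non-empty for every $j$. The vertices in this set are \emph{footprinted} by $v_j$. The maximum length of a legal sequence is $\grd(G;C)$.

If we require instead that $N(v_j)\setminus\bigcup_{i<j}N[v_i]\ne\emptyset$, the maximum length is denoted by $\grz(G)$. Such a sequence is legal for every $C$, so $\grz(G)\le\grd(G;C)$.

In the zero forcing process, a black vertex with exactly one white neighbor turns that neighbor black. The number $Z(G)$ is the least size of an initial black set from which all vertices become black. By \cite{BBG},
\begin{equation}\label{eq:dual}
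Z(G)=|V|-\grz(G).
\end{equation}

From now on, $r\ge2$, $n>2r$ and
\[
s\doteq n-2r,\qquad \eps\doteq2^{-s},\qquad \alpha\doteq\binom{n-1}{r-1},\qquad \beta\doteq\binom{2r}r .
\]
The \emph{excess} of $K_{n,r}$ is
\[
\xi(n,r)\doteq\bigl(\grd(K_{n,r};V)-\alpha\bigr)/\beta .
\]
It is non-negative, since an independent set in any order is legal for $C=V$. If $s$ is fixed and $r\to\infty$, then
\begin{equation}\label{eq:ratios}
\alpha\Big/\binom nr\to\frac12,\qquad \beta\Big/\binom nr\to\eps .
\end{equation}
We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A\setminus\{x\}$.

\section{Legal sequences in Kneser graphs}\label{sec:pairs}

Let $(A,B)$ be a pair of $r$-subsets of $[n]$. We call $A$ its \emph{first set} and $B$ its \emph{second set}. The pair is a \emph{loop} if $A=B$, and a \emph{link} if $A\cap B=\emptyset$. The \emph{hole} of a link is the $s$-set $[n]\setminus(A\cup B)$. A sequence $(A_1,B_1),\ldots,(A_m,B_m)$ of loops and links is \emph{legal} if
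\begin{equation}\label{eq:legal}
A_i\cap B_j\ne\emptyset\quad\text{and}\quad A_i\ne B_j,\qquad\forall~i<j .
\end{equation}
Condition \eqref{eq:legal} says that $B_j\notin N[A_i]$. It implies that the first sets are distinct, and so are the second sets. By pairing each vertex with one that it footprints, we get:

\begin{obs}\label{obs:pairs}
The maximum length of a legal sequence of loops and links is $\grd(K_{n,r};V)$. The maximum length of a legal sequence of links is $\grz(K_{n,r})$.
\end{obs}

\begin{obs}\label{obs:hole}
If $(A,B)$ and $(A',B')$ are distinct links with the same hole, then $A\not\subseteq A'$, and so $A\cap B'\ne\emptyset$.
\end{obs}

We will use the skew version of Bollob\'as's two families theorem. The case $t=0$ is due to Lov\'asz, Frankl and Kalai \cite{Lov,Fra82,Kal}, and the general case to F\"uredi \cite{Fur}.

\begin{thm}\label{thm:skew}
Let $A_1,\ldots,A_m,B_1,\ldots,B_m$ be $k$-sets and $0\le t<k$. If $|A_i\cap B_i|\le t$ for all $i$ and $|A_i\cap B_j|>t$ for all $i<j$, then $m\le\binom{2k-2t}{k-t}$.
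\end{thm}

\begin{cor}\label{cor:trivial}
A legal sequence has at most $\beta$ links. Moreover, $\grd(K_{n,r};C)\le\alpha+\beta$ for every $C$. In particular, $\xi(n,r)\le1$.
\end{cor}
\begin{proof}
The first claim is Theorem \ref{thm:skew} with $t=0$. For any $C$, pair each vertex $A_i$ of a legal sequence with a vertex $B_i$ that it footprints. We obtain loops and links with $A_i\cap B_j\neq\emptyset$ for $i<j$. There are again at most $\beta$ links. The loops form an intersecting family, so there are at most $\alpha$ of them.
\end{proof}

\section{Obtaining the zero forcing number}\label{sec:zf}

The $\beta$ links with a fixed hole attain the bound of Theorem \ref{thm:skew}. However, a legal sequence cannot contain both $(A,B)$ and $(B,A)$, so it uses at most half of them. We show that the holes can be varied inside a set of seven points so that nothing is lost.

\subsection{A template on seven points}

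Let $Y\doteq\ZZ_5\cup\{p,q\}$. For $z\subseteq\ZZ_5$, let $\overline z\doteq\ZZ_5\setminus z$. For $x\in\ZZ_5$, define
\[
D_x\doteq\{x-1,x+1\},\qquad E_x\doteq\{x-2,x+2\}.
\]
These are the five diagonals and the five sides of a pentagon. We need two facts:
\begin{itemize}
\item[(a)] $\overline z\cap z'\ne\emptyset$ for distinct 2-subsets $z,z'$ of $\ZZ_5$;
\item[(b)] $D_x\cap E_y\ne\emptyset$ for $x\ne y$.
\end{itemize}
For (b), it is enough to note that $D_0=\{1,4\}$ meets every side except $E_0=\{2,3\}$.

The template consists of 64 pairs $(a,b)$ of disjoint subsets of $Y$ with $|a|+|b|=6$. The \emph{low} and \emph{high} pairs are, respectively,
\begin{align*}
L(a)&\doteq\bigl(a,\;Y\setminus(a+p)\bigr), && a\subseteq Y-p,~|a|\le2,\\
H(b)&\doteq\bigl(Y\setminus(b+q),\;b\bigr), && b\subseteq Y-q,~|b|\le2 .
\end{align*}
The \emph{middle} pairs form four groups, in each of which $x$ ranges over $\ZZ_5$:
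\begin{align*}
\cM_1&:~(\overline{D_x},\;D_x+q), & \cM_2&:~(D_x+p,\;E_x+q),\\
\cM_3&:~(D_x+q,\;E_x+p), & \cM_4&:~(E_x+q,\;\overline{E_x}).
\end{align*}
For each $k=0,\ldots,6$, exactly $\binom6k$ pairs have $|a|=k$. We list the pairs as follows, breaking ties arbitrarily:
\begin{enumerate}
\item $\cM_1$;
\item the five pairs $H(D_x)$;
\item the five pairs $L(D_x)$;
\item $\cM_2$, then $\cM_3$, then $\cM_4$;
\item the pairs $L(a)$ with $q\in a$;
\item the remaining high pairs;
\item the remaining low pairs.
\end{enumerate}

\begin{lem}\label{lem:template}
If $(a,b)$ precedes $(a',b')$ in the template, then:
\begin{itemize}
\item[(T1)] $a\ne b'$;
\item[(T2)] $a\cap b'\ne\emptyset$ whenever $|a|\ge|a'|$.
\end{itemize}
\end{lem}
\begin{proof}
Suppose first that both pairs are middle pairs, in $\cM_i$ and $\cM_j$ with $i\le j$. If $(i,j)=(1,4)$, then $a$ and $b'$ meet because they are 3-subsets of $\ZZ_5$. If $(i,j)=(2,3)$, both contain $p$. If $(i,j)$ is $(2,2)$ or $(3,3)$, they meet by (b). In the other six cases, they meet by (a). The sets $a$ and $b'$ have the same trace on $\{p,q\}$ only if $(i,j)$ is $(1,4)$ or $(2,3)$. They differ in those cases because $D_x\ne E_y$ for all $x,y$.

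Now take two distinct pairs $(a,b)$ and $(a',b')$, not both middle, in either order. We show that, if (T1) or (T2) fails, then $(a',b')$ comes first.

Assume $a=b'$. Then $|a|+|a'|=6$, and there are two cases.
\begin{itemize}
\item The pairs are $L(a)$ and $H(a)$, with $a\subseteq\ZZ_5$. Then $H(a)$ comes first, by items 2--3 or 6--7.
\item The pairs are $H(b)$ and $L(a')$, with $b+q=a'+p$. Then $q\in a'$ and $p\in b$, so $L(a')$ is in item 5 and $H(b)$ is in item 6.
\end{itemize}

Assume $|a|\ge|a'|$ and $a\cap b'=\emptyset$. If both pairs were low, we would have $a\subseteq a'$, and the pairs would coincide. If both were high, we would have $b'\subseteq b$ and $|b'|\ge|b|$, with the same conclusion. If $(a,b)$ were high and $(a',b')$ low, we would have $|a|+|b'|\ge8>|Y|$. Two cases remain.
\begin{itemize}
\item $(a,b)$ is middle and $(a',b')$ is low. Then $a=a'+p$, so $(a,b)\in\cM_2$ and $a'=D_x$ for some $x$. The pair $L(D_x)$ precedes $\cM_2$.
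\item $(a,b)$ is high and $(a',b')$ is middle. Then $b'=b+q$. Either $b=D_x$ and $(a',b')\in\cM_1$, or $b=E_x$ and $(a',b')\in\cM_2$. In both cases $(a',b')$ precedes $H(b)$.\qedhere
\end{itemize}
\end{proof}

For example, the middle pairs alone form a legal sequence of $20=\binom63$ links in $K_{7,3}$. The low and high pairs allow us to pass to larger $r$.

\subsection{Lifting the template}

\begin{thm}\label{thm:zf}
Let $r\ge3$ and $n\ge2r+1$. Then,
\[
\grz(K_{n,r})=\binom{2r}r\qquad\text{and}\qquad Z(K_{n,r})=\binom nr-\binom{2r}r .
\]
\end{thm}
\begin{proof}
By \eqref{eq:dual}, Observation \ref{obs:pairs} and Corollary \ref{cor:trivial}, it suffices to find a legal sequence of $\beta$ links on $2r+1$ points. Let $X$ be a set of $2r-6$ points disjoint from $Y$. Replace each pair $(a,b)$ of the template by all the links
\[
\bigl(a\cup S,\;b\cup(X\setminus S)\bigr),\qquad S\subseteq X,~|S|=r-|a|,
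\]
in any order. Both sets have $r$ elements, and the number of links is
\[
\sum_{k=0}^6\binom6k\binom{2r-6}{r-k}=\beta .
\]

Let $A=a\cup S$ be the first set of a link and let $B=b'\cup(X\setminus S')$ be the second set of a later link. If they come from the same template pair, then $A\cap B\ne\emptyset$ by Observation \ref{obs:hole}, and $A\ne B$ because $a\neq b$. Otherwise, $A\ne B$ by (T1). If $|a|\ge|a'|$, then $A$ meets $B$ by (T2). If $|a|<|a'|$, then $|S|>|S'|$, so $S$ meets $X\setminus S'$.
\end{proof}

The hypothesis $r\ge3$ is needed, since $\grd(K_{5,2};V)=\grd(K_{6,2};V)=5$ \cite{BKT}. Theorem \ref{thm:zf} also gives $\grd(K_{n,r};C)\ge\beta$ for every $C$ when $r\ge3$. Hence, $C=\emptyset$ minimizes the general parameter.

Let $K_{n,k}^{\le t}$ be the \emph{generalized Kneser graph}, in which two $k$-subsets of $[n]$ are adjacent if they share at most $t$ elements. The following formula is the one suggested in \cite[Section 4.1]{ASZ} for $t\le k-3$ and $n\ge2k+1$.

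\begin{cor}
If $0\le t\le k-3$ and $n\ge2k-t+1$, then $Z(K_{n,k}^{\le t})=\binom nk-\binom{2k-2t}{k-t}$.
\end{cor}
\begin{proof}
Take the above sequence for $r=k-t$, and add the same $t$ new points to all its sets. This uses $2k-t+1$ points and shows that $\grz(K_{n,k}^{\le t})\ge\binom{2k-2t}{k-t}$. As observed in \cite{ASZ}, Theorem \ref{thm:skew} gives the reverse inequality. Now apply \eqref{eq:dual}.
\end{proof}

\section{Obtaining lower bounds}\label{sec:lower}

We turn to $C=V$, where loops and links have to be combined. Fix $T\subseteq[n]$ with $|T|=r$. An $r$-set is \emph{heavy} if it contains more than half of $T$. It is \emph{light} if it contains more than half of $[n]\setminus T$, that is, if it has fewer than $(r-s)/2$ elements in $T$. We refer to heavy and light as the two \emph{sides}. No set is on both sides, and two sets on the same side intersect. If the hole of a link avoids $T$ and one of its sets is light, then the other is heavy.

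\begin{obs}\label{obs:clt}
Let $r\to\infty$ and $s=o(\sqrt r)$. Let $A$ be uniformly distributed among the $r$-sets with a prescribed trace on a set of $O(s)$ points outside $T$. Then, each of the events $|A\cap T|>(r+s)/2$ and $|A\cap T|<(r-s)/2$ has probability $1/2+o(1)$.
\end{obs}

Indeed, $|A\cap T|$ is hypergeometric with mean $r/2+O(s)$ and variance $(1+o(1))r/8$, so the central limit theorem applies.

\subsection{The case of fixed $s$}

\begin{prop}\label{prop:lowfixed}
If $s$ is fixed and $r\to\infty$, then $\xi(n,r)\ge1-\eps-o(1)$.
\end{prop}
\begin{proof}
Let $P$ and $Q$ be disjoint $s$-subsets of $[n]\setminus T$. We use five consecutive phases. Each phase consists of all pairs $(A,B)$ of the indicated kind, in any order.
\begin{center}
\begin{tabular}{clll}
\hline
Phase & Kind & Condition & Share\\
\hline
1 & loop & $A$ light, $Q\subseteq A$ & $\eps/2$\\
2 & link with hole $Q$ & $B$ light, $P\not\subseteq B$ & $\eps(1-\eps)/2$\\
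3 & loop & $A$ heavy, $A$ meets $P$ and $Q$ & $(1-\eps)^2/2$\\
4 & link with hole $P$ & $A$ light, $Q\not\subseteq A$ & $\eps(1-\eps)/2$\\
5 & loop & $A$ light, $P\subseteq A$, $Q\not\subseteq A$ & $\eps(1-\eps)/2$\\
\hline
\end{tabular}
\end{center}
The first sets of phase 2 are heavy, meet $P$ and avoid $Q$. The second sets of phase 4 are heavy, meet $Q$ and avoid $P$.

Within a phase, \eqref{eq:legal} follows from the sides and Observation \ref{obs:hole}. Let $A$ be a first set of phase $i$ and $B$ a second set of phase $j>i$. If $(i,j)$ is one of
\[
(1,2),~(1,5),~(2,3),~(2,4),~(3,4),~(4,5),
\]
then $A$ and $B$ are on the same side and have different traces on $P\cup Q$. In the other cases, they are on opposite sides and so are distinct. They meet inside $Q$ for $(1,3)$ and $(1,4)$, and inside $P$ for $(2,5)$ and $(3,5)$. Thus, the sequence is legal.

The trace of a random $r$-set on $P\cup Q$ is asymptotically uniform. By Observation \ref{obs:clt}, the length of each phase divided by $\binom nr$ tends to the share in the table. The shares add up to $\frac12+\eps-\eps^2$, and \eqref{eq:ratios} finishes the proof.
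\end{proof}

\subsection{The case of growing $s$}

When $s$ is large, the sets that are on neither side far outnumber $\beta$, and we cannot afford to discard them. Instead, we start from all the sets containing a point $y$. As in the construction of Hilton and Milner \cite{HM}, we add sets avoiding $y$ and remove the sets that conflict with them. Almost every removed set is then recovered in a link.

\begin{prop}\label{prop:lowgrow}
If $s\to\infty$ and $s=o(\sqrt r)$, then $\xi(n,r)\ge1-o(1)$.
\end{prop}
\begin{proof}
Choose $y\notin T$ and pairwise disjoint $s$-sets $R_1,\ldots,R_4$ outside $T+y$. Let \emph{side $k$} mean heavy for $k=1,3$ and light for $k=2,4$. A set \emph{splits} $R_l$ if it meets $R_l$ without containing it. An $r$-set is \emph{$k$-good} if it avoids $y$, is on side $k$, and splits $R_l$ for every $l\ne k$. Define the following families.
\begin{itemize}
\item $\cG_k$ consists of the loops on $k$-good sets containing $R_k$.
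\item $\cL_k$ consists of the links with hole $R_k$ formed by a $k$-good set $W$ and a set $W'$ on the opposite side. They are written as $(W',W)$ if $k=1,2$ and as $(W,W')$ if $k=3,4$. Note that $W'$ contains $y$ and splits $R_l$ for $l\ne k$.
\item $\cS$ consists of the loops on those sets containing $y$ which, for each $k$, meet $R_k$ or are on side $k$.
\end{itemize}
We claim that the sequence
\[
\cG_1,~\cG_2,~\cL_1,~\cL_2,~\cS,~\cL_3,~\cL_4,~\cG_3,~\cG_4
\]
is legal, with any order inside each family.

A set occurring in $\cG_k\cup\cL_k$ splits all of $R_1,\ldots,R_4$ except $R_k$. It therefore determines $k$, and then the pair in which it occurs. It does not occur in $\cS$, since it either avoids $y$ or is a set $W'$. Hence, no set occurs in two pairs, and only the intersections need checking.

A set of $\cG_k$ meets every set that meets $R_k$ or is on side $k$. This covers all sets of the sequence except the sets $W'$ of $\cL_k$. Those are first sets placed after $\cG_k$ if $k\le2$, and second sets placed before $\cG_k$ if $k\ge3$. So \eqref{eq:legal} does not require them to meet the sets of $\cG_k$.

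Inside $\cL_k$, Observation \ref{obs:hole} applies. The first sets of $\cL_1,\cL_2,\cS$ and the second sets of $\cS,\cL_3,\cL_4$ all contain $y$. The first sets of $\cL_1$ and the second sets of $\cL_2$ are light. The first sets of $\cL_3$ and the second sets of $\cL_4$ are heavy. This proves the claim.

Among the $r$-sets avoiding $R_k$, exactly $\beta/2$ contain $y$ and $\beta/2$ do not. The number of $r$-sets that contain $R_k$ and avoid $y$ is $\binom{2r-1}{r-s}=(1/2+o(1))\beta$, because $s=o(\sqrt r)$. In each of these three classes, the proportion of sets that fail to split a given $R_l$, $l\ne k$, is at most $2(2/3)^s=o(1)$. Observation \ref{obs:clt} now gives
\[
|\cG_k|=\bigl(\tfrac14+o(1)\bigr)\beta,\quad
|\cL_k|=\bigl(\tfrac14+o(1)\bigr)\beta,\quad
|\cS|\ge\alpha-4\bigl(\tfrac14+o(1)\bigr)\beta .
\]
The total length is at least $\alpha+(1-o(1))\beta$.
\end{proof}

A simpler construction works in the whole triangle-free range.

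\begin{prop}\label{prop:lowall}
$\grd(K_{n,r};V)\ge\alpha+\sum_{j>(r+s)/2}\binom rj^2$.
\end{prop}
\begin{proof}
Take a $2r$-set $X\supseteq T$ and a point $y\notin X$. The sum counts the links $(A,X\setminus A)$ with $A\subseteq X$ and $|A\cap T|>(r+s)/2$. For any first set $A$ and any second set $B$ of these links,
\[
|A\cup B|\ge|A\cap T|+|B\setminus T|>n-r .
\]
Hence, $A\ne B$ and no $r$-set is disjoint from both. List first the loops on the sets containing $y$ that meet every second set of these links. Then list the links, and finally the loops on the other sets containing $y$. Each of the latter misses some second set, and so meets every first set. By Observation \ref{obs:hole}, the sequence is legal.
\end{proof}

For example, this gives the lengths 22 for $K_{8,3}$ and 121 for $K_{11,4}$ found by computer in \cite{CS}.

\section{Obtaining upper bounds}\label{sec:upper}

\subsection{A matrix of small rank}

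A legal sequence gives a triangular submatrix in any matrix with a suitable zero pattern, so its length is bounded by the rank. This principle comes from \cite{AIM,Lin}. We apply it to a matrix supported on a subgraph of $K_{n,r}$, which is chosen after the sequence is known. Let
\[
\rho\doteq\tfrac12+\eps-\eps^2 .
\]

\begin{lem}\label{lem:matrix}
Let $Y$ be a set with $|Y|\ge2s$ and let $\mu\doteq\max_d\binom{|Y|}d$. There is a real matrix $M$, with rows and columns indexed by symbols $z^-$ and $z^+$ for $z\subseteq Y$, with the following properties.
\begin{itemize}
\item[(M1)] The diagonal entries are non-zero. An off-diagonal entry is non-zero if and only if its indices are $z^-$ and $w^+$, in either order, with $z\subseteq w$ and $|w\setminus z|\in\{0,s\}$.
\item[(M2)] For any integers $a\le b$, the principal submatrix on $\Omega\doteq\{z^\pm:a\le|z|\le b\}$ has rank at most $\rho|\Omega|+8s\mu$.
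\end{itemize}
\end{lem}
\begin{proof}
Let $\Lambda$ be the exterior algebra of $\RR^Y$, with standard basis $(e_z)_{z\subseteq Y}$. Choose a generic basis $v_1,\ldots,v_{|Y|}$ of $\RR^Y$, so that all $s\times s$ minors of its matrix and of the inverse matrix are non-zero. Let $(v_J)$ be the corresponding monomial basis of $\Lambda$. Put $P\doteq\{1,\ldots,s\}$ and $Q\doteq\{s+1,\ldots,2s\}$.

Let $\Phi$ be exterior multiplication by $v_P$. Let $\Psi$ be the composition of the contractions by the dual basis vectors $v_i^*$, $i\in Q$. Thus,
\[
\Phi v_J=\begin{cases}\pm v_{J\cup P},&J\cap P=\emptyset,\\0,&\text{otherwise,}\end{cases}
\qquad
\Psi v_J=\begin{cases}\pm v_{J\setminus Q},&Q\subseteq J,\\0,&\text{otherwise.}\end{cases}
\]
Define $M$ as the matrix, in the standard basis, of the operator
\[
\begin{pmatrix}I&I+\Psi\\ I+\Phi&I\end{pmatrix}
\]
on $\Lambda\oplus\Lambda$, where the first summand carries the sign $-$. If $z\subseteq w$ and $|w\setminus z|=s$, the coefficients of $e_w$ in $\Phi e_z$ and of $e_z$ in $\Psi e_w$ are, up to sign, among the minors above. Otherwise, they are zero. This proves (M1).

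Passing to the basis $(v_J)$ preserves degrees, so it does not change the rank in (M2). In this basis, the operator is block diagonal. There is one block for each value $J_0$ of $J\setminus(P\cup Q)$, and it has order $2\cdot4^s$. By taking a Schur complement, its rank is $4^s$ plus the rank of
\[
\Gamma\doteq(I+\Psi)(I+\Phi)-I=\Phi+\Psi+\Psi\Phi
\]
on the span of the $4^s$ corresponding vectors $v_J$. We have $\Gamma v_J=0$ unless $J\cap P=\emptyset$ or $Q\subseteq J$, which leaves $2^{s+1}-1$ vectors. Two of them, $v_{J_0}$ and $v_{J_0\cup P\cup Q}$, are both sent to $\pm v_{J_0\cup P}$. Therefore, the rank of the block is at most
\[
4^s+2^{s+1}-2=\rho\cdot2\cdot4^s .
\]

The blocks with all their degrees in $[a,b]$ thus contribute at most $\rho|\Omega|$ to the rank. The degrees in a block differ by at most $2s$. Hence, the other blocks meet $[a,b]$ only in its $2s$ lowest and $2s$ highest degrees. They account for at most $8s\mu$ rows.
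\end{proof}

\begin{prop}\label{prop:upfixed}
If $s$ is fixed and $r\to\infty$, then $\grd(K_{n,r};V)\le\bigl(\rho+O(r^{-1/3})\bigr)\binom nr$.
\end{prop}
\begin{proof}
Consider a legal sequence of $m$ loops and links. Let $h\doteq\lfloor r^{2/3}\rfloor$ and $k\doteq2h+1$. A random $k$-subset of $[n]$ meets a given hole with probability at most $ks/n$. Thus, some $k$-set $X$ meets the holes of at most $ks\beta/n$ links. Delete those links, and take $M$ and $\mu$ from Lemma \ref{lem:matrix} with $Y\doteq[n]\setminus X$.

Partition the subsets of $X$ into $\binom kh$ symmetric chains \cite{BTK}. Each chain has one set of every size from $j$ to $k-j$, for some $j\le h$.

Let $A$ be a vertex. If $|A\cap X|\le h$, give it the sign $-$ and put $\hat A\doteq A$. Otherwise, give it the sign $+$ and put $\hat A\doteq[n]\setminus A$. In both cases $|\hat A\cap X|\le h$. Assign $A$ to the chain containing $\hat A\cap X$, and \emph{label} it by $\hat A\cap Y$ together with its sign. The label determines $|\hat A\cap X|$, so the vertices assigned to one chain have distinct labels. For a chain starting at size $j$, the set $\Omega'$ of labels is
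\[
\{z^-:r-h\le|z|\le r-j\}\cup\{z^+:r+s-h\le|z|\le r+s-j\}.
\]
It lies in the set $\Omega$ of (M2) with $a=r-h$ and $b=r+s-j$, and $|\Omega\setminus\Omega'|\le2s\mu$. So the principal submatrix of $M$ on $\Omega'$ has rank at most $\rho|\Omega'|+10s\mu$. Let $M^*$ be the direct sum of these submatrices over all chains. It is indexed by the vertices of $K_{n,r}$, and
\[
\operatorname{rank}M^*\le\rho\binom nr+10s\mu\binom kh .
\]

We check that the non-zero off-diagonal entries of $M^*$ lie on edges. Such an entry joins two vertices $A$ and $B$ of one chain, with labels $z^-$ and $w^+$, where $z\subseteq w$ and $|w|\le|z|+s$. Then,
\[
|A\cap X|=r-|z|\le r+s-|w|=|\hat B\cap X| .
\]
Both traces belong to the same chain, so $A\cap X\subseteq\hat B\cap X$. Hence, $A\subseteq\hat B$, that is, $A\cap B=\emptyset$.

Next, consider a link that was not deleted. Its two sets have complementary traces on $X$. Since $k$ is odd, they have opposite signs and are assigned to the same chain. Their labels are $z^-$ and $(z\cup R)^+$, where $R$ is the hole. By (M1), the corresponding entries of $M^*$ are non-zero, and so is the entry of every loop.

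By \eqref{eq:legal}, the remaining pairs give a triangular submatrix $(M^*_{A_i,B_l})_{i,l}$ with non-zero diagonal. Therefore,
\[
m\le\rho\binom nr+10s\mu\binom kh+\frac{ks}n\,\beta .
\]
Finally, $\mu\binom kh=O(2^n/\sqrt{kn})$ and $\beta\le\binom nr=\Theta(2^n/\sqrt n)$. Both error terms are thus $O(r^{-1/3})\binom nr$.
\end{proof}

\begin{thm}\label{thm:main}
Let $r\to\infty$ and $1\le s=n-2r=o(\sqrt r)$. Then,
\[
\grd(K_{n,r};V)=\binom{n-1}{r-1}+\bigl(1-2^{-s}+o(1)\bigr)\binom{2r}r .
\]
\end{thm}
\begin{proof}
By passing to subsequences, we may assume that $s$ is constant or tends to infinity. In the first case, use Propositions \ref{prop:lowfixed} and \ref{prop:upfixed} together with \eqref{eq:ratios}. In the second, use Proposition \ref{prop:lowgrow} and Corollary \ref{cor:trivial}.
\end{proof}

\begin{cor}
As $r\to\infty$, uniformly over all $n>2r$,
\[
\grd(K_{n,r};V)=\bigl(1+2^{1-s}-2^{1-2s}+o(1)\bigr)\binom{n-1}{r-1}.
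\]
In particular, $\grd(K_{2r+1,r};V)=\bigl(\frac34+o(1)\bigr)\binom{2r+1}r$.
\end{cor}
\begin{proof}
Again, we may assume that $s$ is constant or tends to infinity. If it is constant, use Theorem \ref{thm:main} and $\beta/\alpha\to2^{1-s}$. Since $\beta/\alpha$ decreases with $s$, it tends to zero when $s\to\infty$. In that case, Corollary \ref{cor:trivial} suffices.
\end{proof}

\subsection{The excess beyond $\sqrt r$}

It remains to see what happens when $s$ is not $o(\sqrt r)$. We use the following stability theorem of Kupavskii and Zakharov, which is a form of a result of Frankl \cite{Fra87}.

\begin{thm}[\cite{KZ}]\label{thm:kz}
Let $n>2r$ and $3\le u\le r$. Let $\cF$ be an intersecting family of $r$-subsets of $[n]$ such that every point is avoided by at least $\binom{n-u-1}{n-r-1}$ members of $\cF$. Then,
\[
|\cF|\le\binom{n-1}{r-1}+\binom{n-u-1}{n-r-1}-\binom{n-u-1}{r-1}.
\]
\end{thm}

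An \emph{up-set} is a family of subsets of a finite set that is closed under taking supersets. Its \emph{density} is the proportion of all subsets that it contains. By double counting, the proportion of the $l$-sets that belong to an up-set is non-decreasing in $l$. By the Harris--Kleitman inequality \cite{Kle}, the density of the intersection of two up-sets is at least the product of their densities.

The next lemma combines the exterior algebra proof of Theorem \ref{thm:skew} with the standard passage to initial monomials (see \cite{SW}).

\begin{lem}\label{lem:up}
The first sets of a legal sequence of $d$ links generate an up-set of density at least $d/(2\beta)$. The same holds for the second sets.
\end{lem}
\begin{proof}
Let $\pi:\RR^n\to\RR^{2r}$ be a linear map under which any $2r$ standard basis vectors have independent images, and extend it to the exterior algebras. The product $\pi(e_{A_i})\wedge\pi(e_{B_j})$ is non-zero for $i=j$ and zero for $i<j$. Hence, $\pi$ is injective on the span $U$ of $e_{A_1},\ldots,e_{A_d}$.

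Take a basis $v_1,\ldots,v_n$ of $\RR^n$ whose last $s$ vectors span $\ker\pi$. Order the subsets $J\subseteq[n]$ by $\sum_{j\in J}2^j$. The \emph{initial set} of a non-zero element is the least $J$ such that $v_J$ occurs in it. A subspace has as many initial sets as its dimension. The subsets of $[2r]$ come first in the order and $\pi$ is injective on $U$. So the initial sets of $U$ form a family $\cA$ of $d$ subsets of $[2r]$, each of size $r$.

If $x$ has initial set $J$ and $J'\cap J=\emptyset$, then $x\wedge v_{J'}$ has initial set $J\cup J'$. Thus, every superset of a member of $\cA$ is an initial set of the ideal generated by $U$. The dimension of this ideal is the size of the up-set generated by the $A_i$. That up-set is therefore at least as large as the one generated by $\cA$.

For each $l\ge r$, at least a proportion $d/\beta$ of the $l$-subsets of $[2r]$ contain a member of $\cA$. At least half of the subsets of $[2r]$ have size $r$ or more, which proves the first claim. For the second sets, reverse the sequence and exchange the two sets in each link.
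\end{proof}

\begin{thm}\label{thm:decay}
There is an absolute constant $c>0$ such that, whenever $2r<n<3r$,
\[
c^{-1}\exp\Bigl(-\frac{c\,s^2}r\Bigr)\le\xi(n,r)\le c\exp\Bigl(-\frac{s^2}{12r}\Bigr).
\]
\end{thm}
\begin{proof}
\emph{Lower bound.} We estimate the sum in Proposition \ref{prop:lowall}. It is at least 1 and $\beta\le4^r$, which suffices if $r$ is bounded or $s>r/2$. Otherwise, keep the terms with $(r+s)/2<j\le(r+s)/2+\sqrt r$. There are at least $\lfloor\sqrt r\rfloor$ of them. By Stirling's formula, each is at least $4^rr^{-1}\exp(-O(1+s^2/r))$. Since $\beta=\Theta(4^r/\sqrt r)$, the bound follows.

\emph{Upper bound.} Since $\xi\le1$, we may assume that $s^2/r$ exceeds a large absolute constant. As $s<r$, so do $s$ and $r$. Take a legal sequence of maximum length $m=\alpha+\xi\beta$. Let $t$ be its number of links and let $\cF$ be the family of sets in its loops. Then $|\cF|\ge\alpha-\beta$. Put
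\[
g_0\doteq\binom{2r+1}{r+s-1}\le2\binom{2r}{r+s-2}\le2\beta\exp\Bigl(-\frac{(s-2)^2}{2r}\Bigr)<\frac\beta2 .
\]
Also, $\binom{2r+1}{r-1}\ge\frac32\beta$. By Theorem \ref{thm:kz} with $u=s-2$, some point $y$ is avoided by only $g<g_0$ members of $\cF$. Let $\cO$ be the family of $r$-sets that contain $y$ and are not in $\cF$. We have $|\cF|=\alpha-|\cO|+g$, whence
\[
|\cO|\le2\beta\qquad\text{and}\qquad \xi\beta=g+t-|\cO| .
\]
We may assume $\xi\beta\ge g$, since otherwise the bound on $g_0$ suffices.

For $0\le\theta\le m$, let $a_\theta$ be the number of links $(A_i,B_i)$ with $i\le\theta$ and $y\notin A_i$. Let $b_\theta$ be the number of links $(A_j,B_j)$ with $j>\theta$ and $y\notin B_j$. Each of the other links supplies a set containing $y$, namely $A_i$ if $i\le\theta$ and $B_j$ if $j>\theta$. By legality, these sets are distinct and do not belong to $\cF$. Therefore,
\[
a_\theta+b_\theta\ge t-|\cO|=\xi\beta-g .
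\]
Let $d\doteq\lfloor(\xi\beta-g)/2\rfloor$. Since $a_0=b_m=0$ and $a_\theta$ grows in steps of at most one, there is a $\theta$ with $a_\theta=d$ and $b_\theta\ge d$.

Let $\cU$ be the up-set of all subsets of $[n]-y$ that contain both a set $A_i$ counted by $a_\theta$ and a set $B_j$ counted by $b_\theta$. These sets avoid $y$, so the up-sets they generate have the same densities over $[n]-y$ as over $[n]$. By Lemma \ref{lem:up} and the Harris--Kleitman inequality, $\cU$ has density at least $(d/2\beta)^2$.

Now let $W\in\cU$ have size $r+s$. The $r$-set $[n]\setminus W$ contains $y$ and is disjoint from some $A_i$ and some $B_j$ with $i<j$. A loop on this set would have to precede position $i$ and follow position $j$. Hence, $[n]\setminus W\in\cO$. There are $\alpha$ subsets of $[n]-y$ of size $r+s$. So $\cU$ contains at most a proportion $2\beta/\alpha$ of the $l$-subsets, for every $l\le r+s$. By Hoeffding's inequality, the subsets of size greater than $r+s$ have density at most $\exp(-s^2/(6r))$. Moreover,
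\[
\frac\alpha\beta=\frac12\prod_{i=0}^{s-1}\frac{2r+i}{r+i+1}\ge\frac12\Bigl(\frac54\Bigr)^s\ge\frac12\exp\Bigl(\frac{s^2}{6r}\Bigr).
\]
It follows that $(d/2\beta)^2\le5\exp(-s^2/(6r))$. Finally, $\xi\beta\le g_0+2d+1$. Each of the three terms is $O(\beta\exp(-s^2/(12r)))$, the last one because $\beta\ge2^r$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The zero forcing number of $K_{n,r}$ is now known exactly for all $r\ge3$ and $n>2r$, and the Grundy domination number is known asymptotically for all $n>2r$. A legal sequence consists of an intersecting family and a skew Bollob\'as system, whose sizes are at most $\alpha$ and $\beta$. For $s=o(\sqrt r)$, placing both in one sequence costs $(2^{-s}+o(1))\beta$ with respect to $\alpha+\beta$. For $\sqrt r\ll s<r$, it costs almost all of $\beta$.

Some questions remain. Our results on $\grd(K_{n,r};V)$ are asymptotic. They do not give exact values, and they do not address the conjecture of \cite{CS} for $n\ge3r$. When $s/\sqrt r$ tends to a positive constant, Theorem \ref{thm:decay} gives the order of the excess but not its limit. Finally, for $r\ge3$ the minimum of $\grd(K_{n,r};C)$ over all $C$ is $\beta$, and for $1\ll s\ll\sqrt r$ the maximum is $\alpha+(1-o(1))\beta$. We do not know the asymptotic value of this maximum when $s$ is fixed.

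\end{document}
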